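# Absence of the unpartitioned phase of the spectral method for random graphs with bounded, unequal degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral method for modularity leaves a graph unpartitioned when the leading eigenvector has a single sign, as happens on regular expanders at small resolution $\theta$. We prove that this phase is absent at every fixed $\theta>0$ for graphs with the local limit of a configuration model whose degrees are bounded, at least two, and not all equal. We then determine what remains of it in the two-block configuration model with $N$ nodes, assuming that the minimum degree $\delta$ is at least three and that the growth rate $\Lambda$ of the number of walks exceeds $2\sqrt{\Delta-1}$, where $\Delta$ is the maximum degree. The graph stays unpartitioned only up to $\theta$ of order $(\log N)^{-\beta}$, where $\Lambda=(\delta-1)^{1+\beta}+(\delta-1)^{-\beta}$. For small $\theta$ above this scale, a fraction $\exp[-\Theta(\theta^{-1/\beta})]$ of the nodes is split off.

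## Introduction

A method of community detection should be able to report that a network has no communities. Newman's spectral method [1] divides the nodes according to the signs of the leading eigenvector of the modularity matrix, and it makes no division when all signs agree. With a resolution parameter $\theta$ [2], this outcome is certain for a connected graph at $\theta=0$, by the Perron–Frobenius theorem.

Kawamoto and Kabashima [3] called the region where all signs agree the *unpartitioned phase* and placed it in the phase diagram of sparse two-block graphs. For regular graphs, the eigenvector in this phase is constant. For other degree distributions, they used an effective medium approximation and identified the phase with a saddle point at which the fields have the same nonzero mean in both blocks. A nonzero mean, however, does not decide the signs of the individual elements. Is an irregular graph actually unpartitioned in the unpartitioned phase?

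To our knowledge, this question has not been examined. Fasino and Tudisco [4,5] proved that the nonnegative elements of the suitably oriented eigenvector induce a connected subgraph, which leaves open whether other elements exist. The persistence of a single sign just past the principal eigenvalue is the anti-maximum principle of Clément and Peletier [6], whose range of validity has been estimated for elliptic operators [7]. Cavity equations for leading eigenvectors were derived by methods of statistical physics in [8,9], and used rigorously for the Bethe Hessian in [10]. The closest result of the type that we obtain is due to Caputo and Quattropani [11]. They showed that the extreme stationary probabilities of a directed configuration model, with bounded degrees that are at least two, differ from $1/N$ only by logarithmic factors. Their recursion has positive terms and weights fixed by the degrees. Ours has terms of both signs and weights that depend on an entire infinite tree.

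In this paper, we show that the answer is negative for bounded degrees that are at least two, however weak the degree fluctuation is. We first prove that the graph is partitioned at every fixed $\theta>0$. This proof uses only the local limit. It needs neither a spectral gap nor delocalization of the eigenvector, because positivity itself turns out to force the independence that the cavity method assumes. For two-block random graphs, under two further conditions on the degrees, we then determine up to constant factors both the resolution at which the signs first disagree and the logarithm of the fraction of nodes that is split off.

## Unpartitioned phase of the spectral method

Let $G$ have $N$ nodes, adjacency matrix $A$, degree vector $c$, and total degree $K$. Multiple edges and loops are allowed, and a loop contributes $2$ to the diagonal. The modularity matrix is
$$B_\theta=A-\theta\,cc^\top/K .$$
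We write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $A$. By interlacing, $\lambda_2(B_\theta)\le\lambda_2\le\lambda_1(B_\theta)\le\lambda_1$. The equation $B_\theta x=\lambda x$ reads
$$(A-\lambda)x=sc,\qquad s=\theta\,c^\top x/K. \tag{1}$$
If $G$ is regular with degree $\bar c$, the constant vector is the leading eigenvector throughout the interval $0\le\theta<1-\lambda_2/\bar c$.

From now on, we fix a degree distribution with finite support. Its smallest and largest values satisfy $2\le\delta<\Delta$, and its first two moments are $\bar c$ and $\overline{c^2}$. We put
$$d=\delta-1,\qquad \kappa=\overline{c^2}/\bar c-1\in(1,\Delta-1),\qquad \lambda_*=2\sqrt{\Delta-1}.$$
Let $(T,o)$ be the associated unimodular Galton–Watson tree: the root has the given degree law, and the other nodes independently have the size-biased law. Graphs *converge locally* to $T$ if the ball of each fixed radius around a uniformly chosen node converges in law to the ball around $o$. We write whp for "with probability tending to one", and $x_\pm$ for the positive and negative parts of $x$.

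**Theorem 1.** *For every $\theta_0>0$ there is $\varepsilon>0$ with the following property. Let $G_N$ be graphs with degrees in $[1,\Delta]$ that converge locally to $T$. For large $N$, every leading eigenvector $x$ of $B_\theta$, for every $\theta\ge\theta_0$, satisfies*
$$\min\{\|x_+\|_1,\|x_-\|_1\}\ge\varepsilon\|x\|_1 .$$
*For random graphs that converge locally in probability, the same holds whp.*

For the finite-size behavior, we use the configuration model of the ensemble in [3]. Two blocks of sizes $p_1N$ and $p_2N$ each have the given degree distribution. The half-edges are paired uniformly, subject to there being $\gamma N$ edges between the blocks. All counts are rounded by $O(1)$ to feasible integers. The strength of the block structure, $\Gamma=1-\gamma/(\bar cp_1p_2)$, is fixed in $[0,1)$.

Let $w_n$ be the expected number of walks of length $n$ from the root of $T$, and let $\Lambda=\lim w_n^{1/n}$. We will see that this limit exists and that $\Lambda^2\ge\overline{c^2}>\delta^2$. For $\delta\ge3$ there is therefore a unique $\beta>0$ with
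$$\Lambda=d^{\,1+\beta}+d^{-\beta}. \tag{2}$$

**Theorem 2.** *Assume that $3\le\delta<\Delta$ and $\Lambda>\lambda_*$. There are constants $C,\theta_0>0$ such that the two-block random graph whp has the following properties, simultaneously for all $\theta$.*

1. *If $0<\theta\le C^{-1}(\log N)^{-\beta}$, the leading eigenvalue of $B_\theta$ is simple and has a strictly positive eigenvector.*
2. *If $\theta\ge C(\log N)^{-\beta}$, every leading eigenvector takes both signs.*
3. *If $C(\log N)^{-\beta}\le\theta\le\theta_0$, the size $N_-$ of the smaller part satisfies*
$$\exp(-C\theta^{-1/\beta})\le N_-/N\le\exp(-C^{-1}\theta^{-1/\beta}),$$
*whichever way zero elements are assigned.*

A sufficient condition for $\Lambda>\lambda_*$ is $\overline{c^2}>4(\Delta-1)$. It holds, for example, when the degrees $3$ and $4$ occur in equal proportions. In that case $\sqrt{12.5}\le\Lambda\le4$, so $1/2\le\beta<0.78$.

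Below, $C$ denotes positive constants that may change from line to line.

## Cavity fields on the limiting tree

A *field* is a measurable, isomorphism-invariant function $X_v=X(T,v)$. An *edge field* is defined in the same way on directed edges. The *branch* $T_{u\to w}$ is the component of $u$, rooted at $u$, after the edge $uw$ is removed.

Expectations of edge fields refer to the tree rooted at an edge. Under this law, $T_{u\to w}$ and $T_{w\to u}$ are independent Galton–Watson trees with mean offspring $\kappa$. The law of $(T,u)$ is the degree-biased law of $(T,o)$, so the two notions of $L^p$ agree. We use the mass-transport principle [12]: for any invariant rule of sending mass between nodes, or between directed edges, the root sends and receives the same expected mass. In particular, $A$ is bounded on the fields in $L^p$ and self-adjoint on $L^2$.

Let $\lambda\ge\lambda_*$, and let $\rho_n=\rho_n(\lambda)$ be the smaller root of $(n-1)\rho^2-\lambda\rho+1=0$. Monotone iteration from zero gives a solution of
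$$g_{u\to w}=\Big(\lambda-\sum_{j\sim u,\ j\ne w}g_{j\to u}\Big)^{-1},\qquad \rho_\delta\le g_{u\to w}\le\rho_\Delta\le(\Delta-1)^{-1/2}. \tag{3}$$
It depends only on $T_{u\to w}$. Two sets of inputs to (3) give outputs that satisfy
$$g'-g=gg'\sum_j(g_j'-g_j). \tag{4}$$
Hence, replacing one sub-branch at depth $j$ changes $g$ by at most $\rho_\Delta^{2j+1}$. We also put $\chi_u=(\lambda-\sum_{j\sim u}g_{j\to u})^{-1}$, which lies in $[1/\lambda,\sqrt2]$.

The *cavity field* of $X$ is $h_{u\to w}=X_u-g_{u\to w}X_w$. If $(A-\lambda)X=f$, then substituting $X_j=h_{j\to u}+g_{j\to u}X_u$ gives
$$h_{u\to w}=(\mathcal Lh)_{u\to w}-g_{u\to w}f_u,\qquad (\mathcal Lh)_{u\to w}=g_{u\to w}\sum_{j\sim u,\ j\ne w}h_{j\to u}, \tag{5}$$
$$X_u=\chi_u\Big(\sum_{j\sim u}h_{j\to u}-f_u\Big). \tag{6}$$
These identities are algebraic. The cavity method assumes in addition that the incoming fields are independent. The next lemma proves this.

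**Lemma 1.** *Let $\lambda\ge\lambda_*$, $s\ge0$, and $(A-\lambda)X=sc$. Suppose that $X\in L^2$, or that $X$ is nonnegative and integrable. Then $h_{u\to w}$ is almost surely a function of $T_{u\to w}$.*

*Proof.* Let $\phi$ be a bounded function of finitely many generations of a branch, and let $\psi$ be a bounded function of a branch with mean zero. Put $\Psi_0(u\to w)=\phi(T_{u\to w})\psi(T_{w\to u})$. It suffices to show that $\mathbb E[\Psi_0h]=0$ for all such $\phi$ and $\psi$. Define
$$\Psi_k(v_0\to v_1)=\sum\Psi_0(v_k\to v_{k+1})\prod_{i=1}^kg_{v_i\to v_{i+1}},$$
where the sum runs over the paths $v_0,v_1,\dots,v_{k+1}$ that continue the given edge. By mass transport, $\mathbb E[\Psi_0\,\mathcal L^ky]=\mathbb E[\Psi_ky]$ for every integrable edge field $y$.

We first bound $\Psi_k$. The endpoints $v_{k+1}$ form generation $k$ of $T_{v_1\to v_0}$; let $Z_k$ be their number. Condition on everything except the $Z_k$ independent sub-branches that start at these endpoints. Each term of $\Psi_k$ depends on its own sub-branch only through $\psi$, so $\Psi_k$ has conditional mean zero.

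Now replace one of these sub-branches. This changes the factor $\Psi_0$ in a bounded number of terms, each of weight at most $\rho_\Delta^k$. At most $(\Delta-1)^j$ endpoints lie at distance $2j$ from the replaced one, for $1\le j\le k$. By (4), the weight of each of them changes by at most
$$\rho_\Delta^{k-1}\sum_{i\ge0}\rho_\Delta^{2(j+i)+1}\le2\rho_\Delta^{k+2j}.$$
Since $(\Delta-1)\rho_\Delta^2\le1$, the total change of $\Psi_k$ is at most $C(k+1)\rho_\Delta^k$.

The bounded-differences inequality [13] says that a centered function of independent variables, with differences $D_i$, has $L^p$ norm at most $C(p\sum D_i^2)^{1/2}$. Moreover, $\|Z_k\|_p\le Cp\kappa^k$. Indeed, Hoeffding's lemma gives
$$\mathbb E[e^{tZ_{k+1}/\kappa^{k+1}}\mid Z_k]\le e^{(t+\Delta^2t^2\kappa^{-k})Z_k/\kappa^k},$$
and iteration bounds $\mathbb Ee^{tZ_k/\kappa^k}$ uniformly in $k$ for small $t>0$. We obtain
$$\|\Psi_k\|_p\le Cp\,(k+1)\Big(\frac{\kappa}{\Delta-1}\Big)^{k/2}\qquad(p\ge2). \tag{7}$$
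Because $\kappa<\Delta-1$, the sum $Y=\sum_k|\Psi_k|$ has $\|Y\|_p\le Cp$. Thus $\mathbb Ee^{Y/C}<\infty$ for some $C$.

Let $X'$ be any field in $L^p$ with $p>1$. Let $h'$ be its cavity field, and write $(A-\lambda)X'=sc+e$. Iterating (5), we get
$$\mathbb E[\Psi_0h']=\mathbb E[\Psi_kh']-\sum_{i<k}\mathbb E[\Psi_i\,g_{u\to w}(sc_u+e_u)].$$
The first term on the right tends to zero by (7) and Hölder's inequality. The terms with $c_u$ vanish, because $\mathcal L^i(gc)$ depends only on $T_{u\to w}$. Therefore
$$|\mathbb E[\Psi_0h']|\le\mathbb E[Y|e_u|]. \tag{8}$$
If $X\in L^2$, we take $X'=X$ and are done.

Suppose that $X\ge0$ is integrable. For adjacent nodes the equation gives $X_j\le\lambda X_u+s\Delta$, so $(1+X_j)/(1+X_u)$ is bounded above and below. For $0<\varepsilon\le1/2$, take $X'=X(1+X)^{-\varepsilon}$, which belongs to $L^{1/(1-\varepsilon)}$. Its error is
$$e_u=sc_u\big[(1+X_u)^{-\varepsilon}-1\big]+\sum_{j\sim u}X_j\big[(1+X_j)^{-\varepsilon}-(1+X_u)^{-\varepsilon}\big].$$
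With $z=1+X_u$, this gives $|e_u|\le C\varepsilon z^{1-\varepsilon}$. Young's inequality gives $Yz\le C(z\log z+e^{Y/C})$, and $\varepsilon z^{-\varepsilon}\log z\le1$. Hence $Y|e_u|$ is bounded by a constant multiple of the integrable variable $z+e^{Y/C}$, uniformly in $\varepsilon$. As $\varepsilon\to0$, the right-hand side of (8) tends to zero by dominated convergence, while $h'\to h$ in $L^1$. ∎

## Irregular graphs at fixed resolution

**Lemma 2.** *If $\lambda\ge\lambda_*$ and $s>0$, no nonnegative integrable field satisfies $(A-\lambda)X=sc$.*

*Proof.* Suppose that $X$ is such a field, and let $\Sigma\subset\mathbb R^2$ be the support of the law of $(g,h)$. By Lemma 1, the pairs entering a node are independent, given its degree. With positive probability the root has degree $\delta$ and all incoming pairs are close to a prescribed point of $\Sigma$. Thus (6) forces $h\ge s$ on $\Sigma$.

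For the same reason, (3) and (5) show that the sequence
$$g_n=(\lambda-dg_{n-1})^{-1},\qquad h_n=g_n(dh_{n-1}-s\delta)$$
stays in $\Sigma$ whenever it starts there. By (4) and $d\rho_\Delta^2<1$, the numbers $g_n$ converge geometrically to $\rho_\delta$. The product $P_n=\prod_{i=1}^ndg_i$ is therefore within constant factors of $r^n$, where $r=d\rho_\delta$ is the smaller root of $r^2-\lambda r+d=0$. We have $r\le1$ if $\lambda\ge\delta$, and $r>1$ otherwise.

If $\lambda\ge\delta$, then $P_n$ is bounded and
$$\frac{h_n}{P_n}=h_0-\frac{s\delta}{d}\sum_{i<n}\frac1{P_i}\longrightarrow-\infty .$$
This contradicts $h_n\ge s$.

If $\lambda<\delta$, put $a=s\delta/(\delta-\lambda)$. Then
$$(A-\lambda)(X-a)=f,\qquad f=-\frac{s\lambda(c-\delta)}{\delta-\lambda}\le0 .$$
The cavity field of $X-a$ is $\eta=h-(1-g)a$. Since $f$ vanishes at degree $\delta$, the sequence above has $\eta_n=P_n\eta_0$. Here $P_n\to\infty$, and $\eta$ is bounded below on $\Sigma$. Hence $\eta\ge0$ on $\Sigma$, and (6) gives $X\ge a$. By mass transport,
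$$\mathbb Ef_o=\mathbb E[(c_o-\lambda)(X_o-a)]\ge0 .$$
But $\mathbb Ef_o<0$, because the degrees are not all equal. ∎

*Proof of Theorem 1.* We show that the inequality holds, for some $\varepsilon>0$, for all graphs whose local statistics are close enough to those of $T$. This covers the random case as well. Otherwise there are graphs converging locally to $T$, resolutions $\theta\ge\theta_0$, and leading eigenpairs $(\lambda,x)$ with $\|x_-\|_1=o(\|x\|_1)$, after a change of sign if necessary.

We may then normalize $x$ by $c^\top x=K$. This gives $\|x\|_1=O(N)$ and $(A-\lambda)x=\theta c$. The graphs eventually contain two disjoint, nonadjacent balls of the $\Delta$-regular tree of any given radius. The spectral radius of such a ball tends to $\lambda_*$ as its radius grows, so
$$\lambda_*-o(1)\le\lambda_2\le\lambda\le\Delta .$$
Summing the equation over the nodes gives $(1-\theta)K=\lambda\sum_ix_i>0$, so $\theta<1$.

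Regard $x$ as a marking of the nodes. The $\ell^1$ bound makes the marked graphs tight in the local topology. Along a subsequence, $\lambda$ and $\theta$ converge, and the marked graphs converge to a unimodular marking $x$ of $T$. The limiting marks satisfy the limiting equation. They are nonnegative because $\|x_-\|_1=o(N)$, and integrable by Fatou's lemma.

Put $X_o=\mathbb E[x_o\mid T,o]$. For every bounded field $\phi$, mass transport gives
$$\mathbb E[\phi\,(A-\lambda)X]=\mathbb E[X\,(A-\lambda)\phi]=\mathbb E[x\,(A-\lambda)\phi]=\theta\,\mathbb E[\phi c].$$
Thus $(A-\lambda)X=\theta c$ with $\lambda\ge\lambda_*$ and $\theta\ge\theta_0$, contrary to Lemma 2. ∎

## Two-block random graph

We now assume the hypotheses of Theorem 2. Put $k=\lfloor\frac1{40}\log_\Delta N\rfloor$, and call the ball of radius $2k+2$ around a node its *neighborhood*. The following properties of the ensemble are verified in Appendix A.

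- **(G1)** The first $j\le2k+1$ generations behind a given half-edge form a prescribed tree with at most twice the probability that a branch of $T$ does. Whp, every neighborhood has at most one cycle. For any property of neighborhoods that has probability $\pi$ in $T$, the number of neighborhoods that are trees with this property is $\pi N+O(N^{3/4})$, except with probability $e^{-N^{1/3}}$.
- **(G2)** For each $\varepsilon>0$ there is $\eta>0$ such that whp every set $S$ of at most $\eta N$ nodes spans at most $(1+\varepsilon)|S|$ edges.
- **(G3)** For each $\eta>0$ there is $\varepsilon>0$ such that whp every cut with at least $\eta N$ nodes on each side has at least $\varepsilon N$ edges.

The numbers $w_n$ are the moments of the spectral measure of the constant field $1$. They are positive and satisfy $w_n\le w_{n+1}\le\Delta w_n$. It follows that $\Lambda$ exists, that it is the right endpoint of the support of this measure, and that $\Lambda^2\ge w_2=\overline{c^2}$. The spectral measure $\nu$ of the field $c=A1$ has the same right endpoint.

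**Lemma 3.** *There is $\sigma>0$ such that whp $G$ is connected, $\lambda_1=\Lambda+o(1)$, and $\lambda_2\le\lambda_1-2\sigma$. The measure $\nu$ has an atom at $\Lambda$ and no mass in $(\Lambda-2\sigma,\Lambda)$.*

The proof is in Appendix A. We decrease $\sigma$ so that $\Lambda-\sigma>\lambda_*$ and $\sigma\Delta\le1$, and we fix
$$\rho=\rho_\Delta(\Lambda-\sigma),\qquad\tau=\rho\sqrt{\Delta-1}<1 .$$
The constant $s_0\le\sigma/2$ below will be decreased finitely many times.

Let $\Pi$ be the orthogonal projection onto the Perron vector of $A$, and put
$$R_s=(\lambda_1-s-A)^{-1}(1-\Pi),\qquad x^s=\Pi c-sR_sc .$$
The inverse is taken on the range of $1-\Pi$. We have $(A-\lambda_1+s)x^s=sc$ and $\|R_s\|\le1/\sigma$. By Lemma 3 and local convergence, $|\Pi c|^2\ge N/C$. Hence $N/C\le c^\top x^s\le CN$ for $s\le s_0$.

By (1), $x^s$ is an eigenvector of $B_\theta$ for $\theta=sK/c^\top x^s$. Its eigenvalue exceeds $\lambda_2$, so it is the leading one and is simple. By continuity in $s$, every sufficiently small $\theta$ arises in this way, with
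$$\theta/C\le s\le C\theta. \tag{9}$$

On the tree, we define $X^s=s(A-\Lambda+s)^{-1}c\in L^2$ for $0<s\le\sigma$ by the spectral theorem for $\nu$. It satisfies $(A-\Lambda+s)X^s=sc$. As $s\to0$, it converges in $L^2$ to the projection $X^0$ of $c$ onto the eigenspace of $\Lambda$.

Let $g$ and $h$ be the cavity quantities of $X^s$, with $\lambda=\Lambda-s$. By Lemma 1 they are functions of a branch. Let $H_j$ be the conditional expectation of $h$ given the first $j$ generations of the branch. The next lemma is proved in Appendix B.

**Lemma 4.** *For every $t>0$ and $p\ge2$, uniformly in $0\le s\le\sigma$ and in $j$,*
$$\mathbb Ee^{t|h|}\le C_t,\qquad\|h-H_j\|_p\le C_p\tau^j .$$

The exponent $\beta$ comes from the lower tail of $h$. A branch that is $\delta$-regular for $m$ generations has probability $e^{-\Theta(d^m)}$ and attenuates the field by a factor of order $d^{-\beta m}$. This is the mechanism of the Böttcher case for branching processes [14,15]. We must also show that negative fields deeper in the branch offer no cheaper way to make $h$ small.

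**Lemma 5.** *There are $\varepsilon_0,s_0>0$ such that*
$$\mathbb P(h\le\varepsilon)\le\exp(-\varepsilon^{-1/\beta}/C)\qquad(0\le s\le s_0,\ \ s\le\varepsilon\le\varepsilon_0), \tag{10}$$
$$\mathbb P(h\le s/2)\ge\exp(-Cs^{-1/\beta})\qquad(0<s\le s_0). \tag{11}$$

*Proof.* First let $s=0$. The field $X^0$ is the limit of $[(A+\Delta)/(\Lambda+\Delta)]^nc$, so it is nonnegative, and it is not zero. Independence and (6) give $h\ge0$. By (5) and $d\ge2$, we have $\mathbb P(h=0)\le\mathbb P(h=0)^2$. Thus $h>0$ almost surely at $s=0$.

Put $q=\rho_\delta(\Lambda)$ and $\alpha=1/(1+\beta)$. By (2), $q=d^{-1-\beta}$, so $dq<1$ and $dq^\alpha=1$. Let $L(t)=-\log\mathbb Ee^{-th}$, and choose $t_0$ such that $L\ge3$ on $[t_0,\infty)$ when $s=0$.

The recursion (3) is a uniform contraction, since $\tau<1$, so $g$ is uniformly continuous in $s$. Hence $h$ converges in $L^2$ as $s\to0$. With Lemma 4, this shows that $L\ge2$ on $[t_0,t_0/q]$ for all $s\le s_0$.

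Write (5) as $h=gS$, where $S=\sum_jh_j-sc$. Since $q\le g\le\rho$, we have $e^{-tgS}\le e^{-tqS}+e^{-t\rho S}$ for either sign of $S$. The sum in $S$ has at least $d$ independent terms. Therefore
$$L(t)\ge d\min\{L(qt),L(\rho t)\}-st\Delta-\log2, \tag{12}$$
provided that the minimum is nonnegative. We compare $L$ with
$$L_0(t)=1+a_0t^\alpha-a_1st,\qquad a_0=(q/t_0)^\alpha,\quad a_1=\frac{\Delta}{1-dq}.$$
This function increases up to $t_*=(a_0\alpha/(a_1s))^{1/(1-\alpha)}$, with $t_*=\infty$ if $s=0$. It is at most $2$ on $[t_0,t_0/q]$, and it satisfies
$$dL_0(qt)-st\Delta-\log2=L_0(t)+d-1-\log2\ge L_0(t).$$
Induction over the ranges $t\le t_0q^{-1}\rho^{-j}$, using (12), gives $L\ge L_0$ on $[t_0,t_*]$.

Take $t=(a_0\alpha/((a_1+1)\varepsilon))^{1/(1-\alpha)}$, which lies in this interval if $\varepsilon_0$ is small. Markov's inequality gives
$$\mathbb P(h\le\varepsilon)\le e^{t\varepsilon-L_0(t)}\le e^{-(1-\alpha)a_0t^\alpha}.$$
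This is (10), because $\alpha/(1-\alpha)=1/\beta$.

For (11), choose $M>0$ with $\mathbb P(h\le M)\ge1/2$ for all $s$. With probability at least $e^{-Cd^m}$, all nodes at depth less than $m$ have degree $\delta$ and all fields at depth $m$ are at most $M$. On this event, (4) gives $g\le\rho_\delta(\Lambda-s)+\tau^{2i}$ at depth $m-i$. Dropping the negative source in (5), we obtain
$$h\le M\prod_{i=1}^md\,[\rho_\delta(\Lambda-s)+\tau^{2i}]\le Cd^{-\beta m}e^{Csm}.$$
The right-hand side is at most $s/2$ for some $m=\beta^{-1}\log_d(1/s)+O(1)$, and then $d^m=O(s^{-1/\beta})$. ∎

We now return to the finite graph. We call a directed edge $u\to w$ *$j$-clean* if the non-backtracking walks that step from $w$ to $u$ and then make at most $j$ more steps trace out a tree. The function $H_k$ can be evaluated on every $k$-clean edge. We define $g$ on all directed edges of $G$ by the iteration (3).

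By Lemma 4 with large $p$, there is $a>0$ such that
$$\mathbb P(|h-H_k|>N^{-a})\le N^{-3}. \tag{13}$$
Let $\mu=\varepsilon_1(\log N)^{-\beta}$, with $\varepsilon_1$ so small that (10) gives $\mathbb P(h\le\mu)\le N^{-3}$ for $s\le\mu$. By (G1) and a union bound, for any deterministic list of at most $N$ values $s\le\mu$, whp
$$H_k\ge\mu/2\quad\text{on all $k$-clean edges.} \tag{14}$$

A single element can spoil the common sign, so we need an approximation that is uniform over the graph. It is proved in Appendix C.

**Lemma 6.** *There are $\zeta\in(0,1/4)$ and $s_0>0$ such that the following holds whp. Every node has an incoming $2k$-clean edge. For every $s\in[0,s_0]$ and every $2k$-clean edge $u\to w$,*
$$x^s_u-g_{u\to w}x^s_w=H_k(u\to w)+O(N^{-\zeta}). \tag{15}$$
*Here $g$ and $H_k$ are evaluated at the multiple $\bar s\in(0,s_0]$ of $N^{-2\zeta}$ nearest to $s$.*

*Proof of Theorem 2.* We have $x^0=\Pi c>0$. Suppose that strict positivity first fails at some $s\le\mu/(4\Delta)$. Then $x^s\ge0$, and $x^s_w=0$ for some $w$. The equation at $w$ gives $x_u^s\le s\Delta\le\mu/4$ for every neighbor $u$. For an incoming $2k$-clean edge, however, (14) and (15) give $x^s_u\ge\mu/2-O(N^{-\zeta})$. This contradiction, together with (9), proves the first assertion.

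Now let $\mu/(4\Delta)\le s\le s_0$, with $s_0\le\varepsilon_0/3$. Then $\bar s=(1+o(1))s$. If the neighborhood of $w$ is a tree, summing (15) over its neighbors gives
$$\Big(\lambda_1-s-\sum_{u\sim w}g_{u\to w}\Big)x_w^s=\sum_{u\sim w}H_k(u\to w)-sc_w+O(N^{-\zeta}).$$
The coefficient on the left is $1/\chi_w+o(1)>0$. Thus $x^s_w\le0$ is possible only if some incoming $H_k$ is at most $2\bar s$. Conversely, $x^s_w<0$ whenever all incoming $H_k$ are at most $3\bar s/4$.

We bound the probabilities of these two events by Lemma 5 and (13), and apply (G1) to each value of $\bar s$. By (G1), only $O(N^{3/4})$ neighborhoods are not trees. The numbers of negative and of nonpositive elements therefore both lie between
$$Ne^{-Cs^{-1/\beta}}-O(N^{3/4})\qquad\text{and}\qquad Ne^{-s^{-1/\beta}/C}+O(N^{3/4}).$$
The error terms are negligible once $s$ exceeds a large multiple of $(\log N)^{-\beta}$. With (9), this proves the third assertion, and the second one for $\theta\le\theta_0$. Theorem 1 covers $\theta\ge\theta_0$. ∎

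## Summary and discussion

For graphs with the local limit of a configuration model whose degrees are bounded and at least two, any degree fluctuation removes the unpartitioned phase at fixed resolution. In the two-block ensemble with $\delta\ge3$ and $\Lambda>2\sqrt{\Delta-1}$, the phase survives as a finite-size effect of width $\Theta((\log N)^{-\beta})$. The exponent does not depend on the block structure. The width decreases very slowly, and the fraction of minority nodes vanishes faster than any power of $\theta$, so a simulation at moderate size could easily suggest a true phase.

The disappearance of the phase is caused by the spectral relaxation. By the identities in [3], a bisection into parts of volumes $K_1$ and $K_2$ changes the quadratic form of $B_\theta$ on sign vectors by $4K_1K_2(\theta-f_{\rm Ncut})/K$, where $f_{\rm Ncut}$ is its normalized cut. For $\delta\ge3$, (G2) and (G3) bound $f_{\rm Ncut}$ away from zero. Exact maximization therefore keeps an unpartitioned interval of constant length. In most of this interval the sign rule proposes a cut that lowers the modularity, and only a separate check of the modularity would reject it.

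We have not determined the rate at which the phase shrinks when $\delta=2$ or $\Lambda\le2\sqrt{\Delta-1}$. Unbounded degree distributions, including the Poisson distribution of the stochastic block model, are outside both theorems.

## Appendix A: Properties of the ensemble and the spectral gap

The arguments for (G1)–(G3) are the usual ones for the configuration model. The graph can be generated by fixing a pairing of slots, $K_r$ of them in block $r$, and placing the half-edges of each block in its slots by a uniform permutation.

*Proof of (G1).* A neighborhood is revealed in $m=O(N^{1/20})$ pairings. Given the past and the block of the next partner, that partner is uniform among the free half-edges of the block. Both blocks have the same degree distribution. Hence each step closes a cycle with probability $O(m/N)$, and it reaches a new node of a given degree with the size-biased probability times $1+O(m/N)$.

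A given tree thus has its limiting probability up to a factor $1+O(N^{-9/10})$, and two cycles occur with probability $O(N^{-9/5})$. A transposition of half-edges changes $O(N^{1/20})$ neighborhoods. The bounded-differences inequality for permutations [13] then bounds the probability of a deviation $N^{3/4}$ in any count of neighborhoods by $2\exp(-N^{2/5}/C)$. ∎

*Proof of (G2).* We may take $\varepsilon\le1$. Put $m=\lfloor(1+\varepsilon)j\rfloor+1$. The probability that some $j\le\eta N$ nodes span $m$ edges is at most
$$\binom Nj\binom{(\Delta j)^2}{m}(C/N)^m\le C^j(j/N)^{m-j}.$$
Since $m-j\ge\max\{1,\varepsilon j\}$, the sum over $j$ is $o(1)$ for small $\eta$. ∎

*Proof of (G3).* A node set with $k_r$ half-edges in block $r$ occupies a uniformly chosen one of $M=\binom{K_1}{k_1}\binom{K_2}{k_2}$ sets of slots. We use the inequality $\prod_i\binom{n_i}{j_i}\le\binom{\sum n_i}{\sum j_i}$ twice. Because each node has at least three half-edges, there are at most $N^{O(1)}M^{1/3}$ such node sets. Because each pair has two slots, at most $M^{1/2}e^{o_\varepsilon(1)N}$ sets of slots split fewer than $\varepsilon N$ pairs, where $o_\varepsilon(1)\to0$ with $\varepsilon$.

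The expected number of these node sets with a small cut is therefore at most $M^{-1/6}e^{o_\varepsilon(1)N}$. For small $\varepsilon$, this excludes all $(k_1,k_2)$ except those for which each $k_r/K_r$ is within a prescribed small distance of $0$ or $1$. If both ratios are near the same endpoint, one side has fewer than $\eta N$ nodes. Otherwise, the cut contains at least $\gamma N/2$ edges between the blocks. ∎

*Proof of Lemma 3.* Connectivity follows from (G2), (G3), and $\delta\ge3$. The spectral measure $\nu_N$ of $c/\sqrt N$ converges in probability to $\nu$, because its moments are local averages. Hence $\lambda_1\ge\Lambda-o(1)$. Fix $\lambda'\in(\lambda_*,\Lambda)$.

We first show that, for small $\eta$, every set of at most $\eta N$ nodes induces a subgraph of spectral radius at most $\lambda'$. We use a fractional form of the orientation bound of Hayes [16]. By (G2) and the max-flow min-cut theorem, each edge of the subgraph can divide a unit weight between its ends so that each node receives at most $1+\varepsilon$. Put $b=\sqrt{\Delta-1}$. For an edge $ij$ that gives weight $t$ to $i$,
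$$2y_iy_j\le t\,(by_i^2+y_j^2/b)+(1-t)(y_i^2/b+by_j^2).$$
Summing over the edges bounds the spectral radius by $\lambda_*+\varepsilon b$, as required.

Let $z>0$ be the Perron vector, with $|z|^2=N$. For a small constant $a$, the vector $z\mathbf 1_{\{z>a\}}$ has Rayleigh quotient at least $\lambda_1-2\Delta a>\lambda'$. Thus $z>a$ on more than $\eta N$ nodes. Neighboring elements of $z$ differ by a factor of at most $\Delta$. By (G3), for each $\eta'>0$ there is consequently $a'>0$ such that $z\ge a'$ outside a set of $\eta'N$ nodes.

Consider the reversible chain with transition probabilities $A_{ij}z_j/(\lambda_1z_i)$ and stationary law $z_i^2/N$. If $|S|\le\eta N$, then
$$\sum_{i\in S,\ j\notin S}A_{ij}z_iz_j=(z\mathbf 1_S)^\top(\lambda_1-A)(z\mathbf 1_S)\ge(\lambda_1-\lambda')\sum_{i\in S}z_i^2 .$$
If both sides have at least $\eta N$ nodes, the same sum is at least $N/C$, by (G3) and the lower bound on $z$ with $\eta'$ small. The conductance $\Phi$ of the chain is therefore bounded below. Cheeger's inequality [17], $1-\lambda_2/\lambda_1\ge\Phi^2/2$, gives the gap.

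Finally, $\nu_N(\{\lambda_1\})=(c^\top z)^2/N^2\ge(a\eta)^2$. The convergence of $\nu_N$ now gives $\lambda_1\to\Lambda$ and the assertions about $\nu$. ∎

## Appendix B: Moments and locality of the cavity field

*Proof of Lemma 4.* Put $n=\Delta-1$. The second moment of $h$ is bounded uniformly in $s$. By (5),
$$|h|\le\rho\,(y_0+y_1+\dots+y_n), \tag{16}$$
where $y_0=1$ and $y_1,\dots,y_n$ are independent copies of $|h|$.

We bound the integer moments by induction, in the manner of Kahane and Peyrière [18]. Let $F(y)=y^2\min(y,M)^{p-2}$. Then $F(\rho y)\le\rho^2F(y)$ and $F'(y)\le py^{p-1}$. Separating the largest term gives
$$F\Big(\sum_jy_j\Big)\le\sum_jF(y_j)+C_p\sum_{i\ne j}y_i^{p-1}y_j .$$
If the $(p-1)$th moment is bounded, it follows that $\mathbb EF(|h|)\le\tau^2\,\mathbb EF(|h|)+C_p$. The expectation is finite, so letting $M\to\infty$ bounds the $p$th moment.

Put $m_p=\mathbb E|h|^p/p!$. Expanding (16) bounds $m_p$ by $\rho^p$ times a sum of at most $(p+1)^n$ products $m_{p_1}\cdots m_{p_n}$ with $\sum p_i\le p$. For large $p$ we have $\rho^p(p+1)^n\le1/2$, and induction gives $m_p\le C^p$. This bounds $\mathbb Ee^{t|h|}$ for small $t$. The inequality $\mathbb Ee^{t|h|}\le e^t(\mathbb Ee^{\rho t|h|})^n$ extends the bound to all $t$.

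For locality, construct the branch from independent offspring numbers on the full $n$-ary tree. Every node of the full tree then has its own pair $(g,h)$, with the common law. Resample the subtree at one node of depth $j$. If that node does not belong to the branch, nothing changes at the root. Otherwise, for each ancestor $u$ and its child $v$ on the path, (4) and (5) give
$$h_u'-h_u=g_u'\big[(h_v'-h_v)+h_u(g_v'-g_v)\big].$$
Iterating, we find at the root
$$\|h'-h\|_p\le C_p\Big(\rho^j+\sum_{i=1}^j\rho^{i}\rho^{2(j-i)}\Big)\le C_p\rho^j .$$

Now reveal the $n^j$ subtrees one at a time. This writes $h-H_j$ as a sum of martingale differences $D_i$ with $\|D_i\|_p\le C_p\rho^j$. Burkholder's inequality [19], $\|\sum D_i\|_p\le C_p(\sum\|D_i\|_p^2)^{1/2}$, gives $\|h-H_j\|_p\le C_p\tau^j$. ∎

## Appendix C: Uniform approximation of the eigenvector

*Proof of Lemma 6.* We construct an approximate solution by message passing and then bound the resolvent in the maximum norm. A bound $N^{o(1)}$ means a bound $N^\varepsilon$ that holds whp for each fixed $\varepsilon>0$.

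*Cycles.* Consider a neighborhood that contains one cycle. A non-backtracking walk that steps away from the cycle can only continue into a tree. Thus, among the non-backtracking walks of a given length from the center, at most two can still be continued around the cycle. In particular, at most two edges entering a node fail to be $2k$-clean. Since $\delta\ge3$, this proves the first assertion.

*Approximate solution.* The following construction applies simultaneously to any deterministic list of at most $N$ values of $s$. Let $\hat h^0=H_k$ on the $k$-clean edges and $\hat h^0=0$ elsewhere. Iterate
$$\hat h^{j+1}_{u\to w}=(\mathcal L\hat h^j)_{u\to w}-s\,g_{u\to w}c_u .$$

On a $(k+1)$-clean edge, (4) shows that the first $k+1$ generations determine $g$ up to an error $\tau^{2k}$. Up to this error in $g$, the difference $\hat h^1-\hat h^0$ is a function of those generations. By (5) and Lemma 4, its $L^p$ norm on a branch of $T$ is at most $C_p\tau^k$. Markov's inequality, (G1), and a union bound give
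$$|\hat h^1-\hat h^0|\le\tau^kN^{o(1)}\quad\text{on all $(k+1)$-clean edges.}$$
In the same way, $|\hat h^0|+|\hat h^1|\le N^{o(1)}$ everywhere.

We have $\hat h^{j+1}-\hat h^j=\mathcal L^j(\hat h^1-\hat h^0)$. For $j\le k$, at most two of the walks in this sum end on an edge that is not $(k+1)$-clean. Hence
$$|\hat h^{j+1}-\hat h^j|\le(\Delta^j\tau^k+2\rho^j)N^{o(1)} .$$
The second term is absent on $2k$-clean edges when $j<k$.

Choose $\varepsilon_2\in(0,1)$ with $\Delta^{\varepsilon_2}\tau<1$, and let $\hat h=\hat h^{\lfloor\varepsilon_2k\rfloor}$. For some $\zeta\in(0,1/4)$ that does not depend on $s_0$, this field has three properties:

- $|\hat h|\le N^{o(1)}$ everywhere;
- $\hat h$ satisfies (5), with $f=sc$, up to an error $O(N^{-4\zeta})$;
- $\hat h=H_k+O(N^{-4\zeta})$ on the $2k$-clean edges.

Define $\tilde x^s$ from $\hat h$ by (6). Using $1/\chi_u=1/g_{u\to w}-g_{w\to u}$, we find
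$$\tilde x^s_u=\frac{\hat h_{u\to w}+g_{u\to w}\hat h_{w\to u}}{1-g_{u\to w}g_{w\to u}}+O(N^{-4\zeta}).$$
Together with the same formula for $\tilde x^s_w$, this gives
$$\tilde x^s_u-g_{u\to w}\tilde x^s_w=\hat h_{u\to w}+O(N^{-4\zeta}). \tag{17}$$
Summing over the neighbors $u$ of $w$, we obtain, element by element,
$$(A-\Lambda+s)\tilde x^s=sc+O(N^{-4\zeta}). \tag{18}$$

*Resolvent bound.* At $s=0$ all the fields $\hat h$ are nonnegative. Each node has an incoming $2k$-clean edge, so (14) gives $\mu/C\le\tilde x^0\le N^{o(1)}$. The Perron eigenvalue lies between the smallest and largest ratios $(A\tilde x^0)_i/\tilde x^0_i$. Therefore (18) yields
$$|\lambda_1-\Lambda|\le N^{-4\zeta+o(1)}. \tag{19}$$

Let $W=(A+\Delta)/(\lambda_1+\Delta)$, and write $\|\cdot\|_\infty$ also for the operator norm on $\ell^\infty$. The matrix $W$ is nonnegative, and $W\tilde x^0\le(1+N^{-3\zeta})\tilde x^0$. Thus $\|W^t\|_\infty\le N^{o(1)}$ for $t\le\log^2N$. The spectral gap gives
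$$\|W^t-\Pi\|_\infty\le\sqrt N\,(1-\sigma/\Delta)^t$$
for all $t$. In particular, $\|\Pi\|_\infty\le N^{o(1)}$. Now expand
$$R_s=\frac1{\lambda_1+\Delta}\sum_{t\ge0}\Big(1-\frac{s}{\lambda_1+\Delta}\Big)^{-t-1}(W^t-\Pi).$$
We split the sum at $t=C\log N$, using the first bound below this point and the second above it. This gives $\|R_s\|_\infty\le N^{Cs+o(1)}\le N^{\zeta/3}$ for all $s\le s_0$, if $s_0$ is small.

*Comparison.* Take as the list of values the multiples of $N^{-2\zeta}$ in $[0,s_0]$. For a nonzero value $\bar s$,
$$\|(A-\lambda_1+\bar s)^{-1}\|_\infty=\|\Pi/\bar s-R_{\bar s}\|_\infty\le N^{2\zeta+o(1)}.$$
With (18) and (19), this gives $\|x^{\bar s}-\tilde x^{\bar s}\|_\infty\le N^{-2\zeta+o(1)}$. Moreover,
$$\|dx^s/ds\|_\infty=\|R_sc+sR_s^2c\|_\infty\le CN^{2\zeta/3}.$$
Hence $\|x^s-\tilde x^{\bar s}\|_\infty\le N^{-\zeta}$ for every $s\in[0,s_0]$. Equation (15) now follows from (17). ∎
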